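\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{{\rm d}}
\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}\newcommand{\bF}{\bm{F}}\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}\newcommand{\bN}{\bm{N}}\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}\newcommand{\bS}{\bm{S}}\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}\newcommand{\bX}{\bm{X}}\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}\newcommand{\zero}{\bm{0}}
\newcommand{\bx}{\bm{x}}\newcommand{\bp}{\bm{p}}\newcommand{\bq}{\bm{q}}
\newcommand{\bz}{\bm{z}}
\newcommand{\Sig}{\bm{\Sigma}}\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\Gam}{\bm{\Gamma}}\newcommand{\Del}{\bm{\Delta}}

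\allowdisplaybreaks

\title{Covariance Steering with Hilbert-Schmidt Terminal Cost:
A Corrected Convergence Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the matrix recursion of Sial and Halder for linear quadratic
covariance steering with Hilbert-Schmidt terminal cost. Their main theorem
states that the recursion has a unique fixed point, which attracts almost every
initial guess. Both assertions are false in that generality: a scalar instance
has three fixed points, and one that solves no control problem is attracting.
We give a short descent proof of a corrected theorem. Exactly one fixed point
is free of finite escape, and it attracts an explicit set of initial guesses
containing zero. The original statement holds for all initial covariances if and
only if the desired covariance obeys one matrix inequality. For arbitrary data,
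the recursion still converges from almost every initial guess. After a change
that affects only the first step, the fixed point is unique and attracts every
initial guess, for all data.
\end{abstract}

\section{Introduction}\label{sec:intro}
This note concerns the linear quadratic (LQ) covariance steering problem
\begin{subequations}\label{OCP}
\begin{align}
&\inf_{\bm{u}}\ \tfrac12\|\Sig_1-\Sig_d\|^2
+\int_{t_0}^{t_1}\!\mathbb{E}\left(\|\bm{u}_t\|^2
+\bx_t^{\top}\bQ_t\bx_t\right)\dd t,\\
&\dd\bx_t=(\bA_t\bx_t+\bB_t\bm{u}_t)\,\dd t+\bB_t\,\dd\bm{w}_t,\quad
\bx_0\sim\mathcal{N}(\zero,\Sig_0).
\end{align}
\end{subequations}
Here $\bx_t\in\mathbb{R}^n$, the control is a linear state feedback, $\bm{w}_t$
is a standard Wiener process, and $\Sig_1$ is the state covariance at time
$t_1$. Following Sial and Halder \cite{SH}, we assume throughout:
\begin{itemize}
\item[\textbf{A1.}] $\bA_t,\bB_t$ are continuous, with positive definite
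controllability Gramian on every subinterval of $[t_0,t_1]$.
\item[\textbf{A2.}] $\bQ_t\succeq\zero$, and (as is implicit in \cite{SH})
$\bQ_t$ is integrable.
\item[\textbf{A3.}] $\Sig_0\succ\zero$ and $\Sig_d\succ\zero$.
\end{itemize}
The work \cite{SH} computes the initial costate of \eqref{OCP} by a recursion
$\bP_0\mapsto\bF(\bP_0)$ on symmetric matrices, recalled in \eqref{maps} below.
Its main result \cite[Thm.~4]{SH} makes two claims:
\begin{itemize}
\item[\textbf{C1.}] $\bF$ has exactly one fixed point.
\item[\textbf{C2.}] From almost every initial guess, the iterates of $\bF$ tend
to that point.
\end{itemize}

\subsubsection*{Motivation}
Our aim was a simpler proof of \textbf{C1}-\textbf{C2}. No proof exists under
\textbf{A1}-\textbf{A3} alone, because both claims can fail
(Proposition~\ref{prop:counter}). The failure matters in computation: a random
initial guess, as prescribed in \cite{SH}, can lead with positive probability
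to a costate that blows up before $t_1$. We therefore correct the statement,
and prove the corrected one by a short argument.

\subsubsection*{Related works}
Continuous-time covariance steering with a terminal cost goes back to
\cite{HW}. For a hard terminal constraint, Chen, Georgiou and Pavon \cite{CGP}
reduce the conditions for optimality to a quadratic matrix equation and discard
a root because of finite escape. The extra fixed points found here are of the
same nature. We know of no convergence analysis of $\bF$ other than that in
\cite{SH}, which draws on Brouwer's theorem, Potapov's theory of linear
fractional transforms (LFTs), Kronecker product estimates and the
Daletskii-Krein formula. We use none of these, and no lemma of \cite{SH}.

Our guiding idea comes from entropic optimal transport, where Sinkhorn
iterations with a penalized marginal are block coordinate ascent on a dual
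problem \cite{KR}, \cite[Sec.~4.6]{PC}. For prescribed Gaussian marginals, the
Sinkhorn iterations become Riccati recursions on positive definite matrices
\cite{JMPC,ADM}. The iterates of $\bF$ need not respect any such positivity.
The step we add is a count of negative eigenvalues, through Haynsworth's formula
\cite{Hay}, which shows that the descent property sets in after finitely many
steps anyway. For limits other than the desired one, we finish with the
\L{}ojasiewicz argument of Absil, Mahony and Andrews \cite{AMA}.

\subsubsection*{Contributions}
\begin{itemize}
\item We disprove \textbf{C1}-\textbf{C2}, and find the exact condition on
$\Sig_d$ under which they hold for every $\Sig_0$.
\item For all data, we prove that the relevant fixed point exists, is unique
and attracts an explicit set, and that the recursion converges almost
everywhere.
\item We modify the first step of the recursion so that
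\textbf{C1}-\textbf{C2} hold for all data, with ``every'' in place of ``almost
every''.
\end{itemize}

\subsubsection*{Notational preliminaries}
The space $\Sn$ of real symmetric $n\times n$ matrices carries Lebesgue measure,
the Loewner order, the inner product
$\langle\bX,\bY\rangle={\rm trace}(\bX\bY)$ and its norm $\|\cdot\|$. We write
$\lambda_i(\bX)$ for the $i$th smallest eigenvalue, and $\nu(\bX)$ for the
number of nonpositive eigenvalues. Thus $\nu(\bX)=0$ means $\bX\succ\zero$. On
functions of time, the subscripts $0,1$ stand for $t_0,t_1$.

\subsubsection*{Organization}
Sec.~\ref{sec:conditions} recalls $\bF$ and gives the counterexample.
Sec.~\ref{sec:maps} reduces the recursion to two equations.
Sec.~\ref{sec:algorithm} proves the main result (Theorem~\ref{thm:main}) and
repairs the algorithm. Sec.~\ref{sec:examples} shows that two provisos in the
main result are needed, and Sec.~\ref{sec:conclusion} concludes. The Appendix
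holds two auxiliary lemmas.

\section{Conditions for Optimality and a Counterexample}\label{sec:conditions}
The optimal feedback in \cite{SH} is $\bm{u}_t=-\bB_t^{\top}\bP_t\bx_t$, where,
with $\hat{\bA}_t:=\bA_t-\bB_t\bB_t^{\top}\bP_t$,
\begin{subequations}\label{BVP}
\begin{align}
\dot{\Sig}_t&=\hat{\bA}_t\Sig_t+\Sig_t\hat{\bA}_t^{\top}+\bB_t\bB_t^{\top},
\label{Lyap}\\
-\dot{\bP}_t&=\bA_t^{\top}\bP_t+\bP_t\bA_t-\bP_t\bB_t\bB_t^{\top}\bP_t+\bQ_t,
\label{Ric}\\
\bP_1&=\Sig_1-\Sig_d.\label{trans}
\end{align}
\end{subequations}
Let $\Ph_{ij}$ be the $n\times n$ blocks of the transition matrix from $t_0$ to
$t_1$ of the Hamiltonian system
\begin{equation}\label{Ham}
\dot{\bx}_t=\bA_t\bx_t-\bB_t\bB_t^{\top}\bp_t,\qquad
\dot{\bp}_t=-\bQ_t\bx_t-\bA_t^{\top}\bp_t.
\end{equation}
The recursion for \eqref{BVP} is $\bF:=\bF_4\circ\bF_3\circ\bF_2\circ\bF_1$, with
\begin{subequations}\label{maps}
\begin{align}
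\bF_1(\bP_0)&:=\Sig_0^{-1}-\bP_0,\\
\bF_2(\bH_0)&:=-(\Ph_{11}^{\top}-\bH_0\Ph_{12}^{\top})^{-1}
(\Ph_{21}^{\top}-\bH_0\Ph_{22}^{\top}),\\
\bF_3(\bH_1)&:=-\tfrac12(\bH_1+\Sig_d)
+\left(\tfrac14(\bH_1-\Sig_d)^2+\bI\right)^{1/2},\\
\bF_4(\bP_1)&:=(\bP_1\Ph_{12}-\Ph_{22})^{-1}(\Ph_{21}-\bP_1\Ph_{11}).
\end{align}
\end{subequations}
The map $\bF$ is defined where both inverses exist. We call an orbit
\emph{well-defined} if it never leaves this domain.

\begin{proposition}\label{prop:counter}
Both \textbf{C1} and \textbf{C2} fail for $n=1$, $[t_0,t_1]=[0,1]$,
$A_t=Q_t=0$, $B_t=1$, $\Sigma_0=30$, $\Sigma_d=7$.
\end{proposition}
\begin{proof}
These data satisfy \textbf{A1}-\textbf{A3}. We have $\Phi_{11}=\Phi_{22}=1$,
$\Phi_{12}=-1$, $\Phi_{21}=0$, so $F_2(x)=F_4(x)=x/(1+x)$. Applying the four
maps in turn exhibits three fixed points:
\[
\begin{array}{c|c|c|c|c}
P_0&H_0&H_1&P_1&F(P_0)\\ \hline
1/2&-7/15&-7/8&1&1/2\\
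6/5&-7/6&7&-6&6/5\\
4/3&-13/10&13/3&-4&4/3
\end{array}
\]
By the chain rule,
\begin{align*}
F'(1/2)&=\tfrac14\cdot\left(-\tfrac{64}{65}\right)\cdot\tfrac{225}{64}\cdot(-1)
=\tfrac{45}{52},\\
F'(6/5)&=\tfrac1{25}\cdot\left(-\tfrac12\right)\cdot36\cdot(-1)=\tfrac{18}{25}.
\end{align*}
Hence $1/2$ and $6/5$ each attract an open interval, and no single point
attracts almost every initial guess.
\end{proof}

In this example \eqref{Ric} has the solution $P_t=P_0/(1-tP_0)$. From the
attracting fixed point $6/5$, it escapes at $t=5/6$.

\begin{remark}
Three steps in the proof of \cite[Thm.~4]{SH} are invalid. It deduces ``at most
one fixed point'' from bijectivity. It deduces a uniform bound from the
finiteness of the LFTs at each point of their domains. It also deduces from
continuity alone that a cluster point of an orbit is a fixed point.
\end{remark}

\section{Reduction of the Matrix-valued Mappings}\label{sec:maps}

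\subsection{The two LFTs}
For solutions $\bz=(\bx,\bp)$ and $\tilde{\bz}=(\tilde{\bx},\tilde{\bp})$ of
\eqref{Ham}, differentiating $\bx_t^{\top}\tilde{\bp}_t$ gives
\begin{align}
E_\tau(\bz,\tilde{\bz})&:=\int_{t_0}^{\tau}
\left(\bp_t^{\top}\bB_t\bB_t^{\top}\tilde{\bp}_t
+\bx_t^{\top}\bQ_t\tilde{\bx}_t\right)\dd t\nonumber\\
&\phantom{:}=\bx_0^{\top}\tilde{\bp}_0-\bx_\tau^{\top}\tilde{\bp}_\tau.
\label{energy}
\end{align}
The form $E_\tau$ is symmetric and positive semidefinite. It supplies the
standard facts about the blocks $\Ph_{ij}$ that we need (cf.\
\cite[Lemma~3]{CGP}).

\begin{lemma}\label{lem:LFT}
The block $\Ph_{12}$ is invertible. Set
\[
\bC:=-\Ph_{12}^{-1},\qquad\bU:=\bC\Ph_{11},\qquad\bV:=\Ph_{22}\bC.
\]
Then $\bU,\bV$ are symmetric positive semidefinite, and
\begin{subequations}\label{LFT}
\begin{align}
\bF_2(\bH_0)&=\bV-\bC^{\top}(\bU+\bH_0)^{-1}\bC,\label{F2}\\
\bF_4(\bP_1)&=\bU-\bC(\bV+\bP_1)^{-1}\bC^{\top},\label{F4}
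\end{align}
\end{subequations}
where the two sides of each equation have the same domain.
\end{lemma}
\begin{proof}
If $\Ph_{12}\bp_0=\zero$, the solution starting at $(\zero,\bp_0)$ has
$\bx_0=\bx_1=\zero$, so $\bB_t^{\top}\bp_t\equiv\zero$ by \eqref{energy}. Then
\eqref{Ham} gives $\bx_t\equiv\zero$ and $\dot{\bp}_t=-\bA_t^{\top}\bp_t$, and
controllability forces $\bp_0=\zero$.

Solutions are thus parameterized by $(\bx_0,\bx_1)$, with
\begin{equation}\label{endpoints}
\bp_0=\bU\bx_0-\bC\bx_1,\quad
\bp_1=(\Ph_{21}+\Ph_{22}\bU)\bx_0-\bV\bx_1.
\end{equation}
In these coordinates the matrix of $E_{t_1}$ is
\[
\begin{bmatrix}\bU&-\bC\\-(\Ph_{21}+\Ph_{22}\bU)&\bV\end{bmatrix}.
\]
So $\bU,\bV$ are symmetric positive semidefinite and
$\Ph_{21}+\Ph_{22}\bU=\bC^{\top}$. Now \eqref{LFT} follows from
\begin{align*}
\Ph_{11}^{\top}-\bH_0\Ph_{12}^{\top}&=(\bU+\bH_0)\bC^{-\top},\\
\Ph_{21}^{\top}-\bH_0\Ph_{22}^{\top}&=\bC-(\bU+\bH_0)\bC^{-\top}\bV,\\
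\bP_1\Ph_{12}-\Ph_{22}&=-(\bV+\bP_1)\bC^{-1},\\
\Ph_{21}-\bP_1\Ph_{11}&=\bC^{\top}-(\bV+\bP_1)\bC^{-1}\bU.\qedhere
\end{align*}
\end{proof}

We call $\bP_0$ \emph{admissible} if $\bP_0\prec\bU$. These are exactly the
initial values from which \eqref{Ric} does not escape on $[t_0,t_1]$; see
Lemma~\ref{lem:escape}, which is not needed for the convergence proof.

\subsection{The composite mapping}
Let $\bP_0^{(k)},\bH_0^{(k)},\bH_1^{(k)},\bP_1^{(k)}$ be the arguments of the
four maps at iteration $k$. Define
\begin{gather*}
\bS:=\bC^{\top}\Sig_0\bC\succ\zero,\qquad\bD:=\bV-\Sig_d,\\
\bX_k:=\bC^{-1}\big(\bU+\bH_0^{(k)}\big)\bC^{-\top},\qquad
\bY_k:=\bV+\bP_1^{(k)},\\
\Gam(\bY):=\bY^{-1}(\bY+\bS)\bY^{-1}.
\end{gather*}

\begin{proposition}\label{prop:reduced}
An orbit is well-defined if and only if all $\bX_k,\bY_k$ are invertible. It
satisfies $\bP_0^{(k+1)}=\bU-\bC\bY_k^{-1}\bC^{\top}$, and the half-steps
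$\bX_k\mapsto\bY_k\mapsto\bX_{k+1}$ are characterized by
\begin{subequations}\label{rec}
\begin{align}
\bY_k-\bX_k^{-1}&=(\bY_k-\bD)^{-1}\succ\zero,\label{recY}\\
\bX_{k+1}-\bY_k^{-1}&=\bS^{-1}\succ\zero.\label{recX}
\end{align}
\end{subequations}
The fixed points of $\bF$ are the matrices $\bU-\bC\bY^{-1}\bC^{\top}$ with
$\bY\in\Sn$ invertible and
\begin{equation}\label{fixed}
\bY-\bD=\Gam(\bY)\succ\zero.
\end{equation}
Such a fixed point is admissible if and only if $\bY\succ\zero$.
\end{proposition}
\begin{proof}
The bijection $z\mapsto z-1/z$ from $(0,\infty)$ to $\mathbb{R}$ has the inverse
$w\mapsto w/2+(w^2/4+1)^{1/2}$. So $\bZ=\bF_3(\bH_1)+\Sig_d$ is the only positive
definite solution of $\bZ-\bZ^{-1}=\Sig_d-\bH_1$. At iteration $k$ we have
$\bZ=\bY_k-\bD$ and, by \eqref{F2}, $\bH_1=\bV-\bX_k^{-1}$. This is
\eqref{recY}. Equation \eqref{F4} gives $\bP_0^{(k+1)}$, and applying $\bF_1$
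gives \eqref{recX}.

If $\bX=\bS^{-1}+\bY^{-1}$, then $\Gam(\bY)=\bY^{-1}\bS\bX$. Hence $\Gam(\bY)$ is
invertible exactly when $\bX$ is, and then
\begin{equation}\label{Gamma}
\Gam(\bY)^{-1}=\bX^{-1}(\bX-\bY^{-1})\bY=\bY-\bX^{-1}.
\end{equation}
Thus the constant solutions of \eqref{rec} are given by \eqref{fixed}.
\end{proof}

\section{Recursive Algorithm}\label{sec:algorithm}

\subsection{Convergence}
The two equations \eqref{rec} set to zero the two partial gradients of
\[
L(\bX,\bY):=\langle\bS,\bX\rangle+\tfrac12\|\bY-\bD\|^2-\log|\det(\bX\bY-\bI)|.
\]
We show that after finitely many iterations, neither half-step can increase $L$.

\begin{theorem}\label{thm:main}
Under \textbf{A1}-\textbf{A3}, the following hold.
\begin{itemize}
\item[(i)] $\bF$ has exactly one admissible fixed point $\bP^\star$. The orbit of
every $\bP_0\prec\bU+\Sig_0^{-1}$, in particular of $\bP_0=\zero$, is
well-defined, is admissible after one step, and converges to $\bP^\star$.
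\item[(ii)] If $\Sig_d\preceq\bV$, then \textbf{C1} and \textbf{C2} are true.
\item[(iii)] The orbit of almost every $\bP_0\in\Sn$ is well-defined, and every
well-defined orbit converges. Its limit is a fixed point unless $\bF$ is
undefined there. With the other data fixed, this exception can occur only for a
null set of $\Sig_d$. Outside that set, \textbf{C1} implies \textbf{C2}.
\end{itemize}
\end{theorem}
\begin{proof}
The first three steps apply to any well-defined orbit. Put
$\bZ_k:=\bY_k-\bD\succ\zero$ and $\Del_k:=\bY_{k+1}-\bY_k$.

\noindent\textbf{Inertia.}
For invertible $\bX,\bY\in\Sn$, the matrix
$\left[\begin{smallmatrix}\bX&\bI\\\bI&\bY\end{smallmatrix}\right]$ is congruent
to both ${\rm diag}(\bX,\bY-\bX^{-1})$ and ${\rm diag}(\bX-\bY^{-1},\bY)$. By
Sylvester's law of inertia,
\begin{equation}\label{inertia}
\nu(\bX)+\nu(\bY-\bX^{-1})=\nu(\bY)+\nu(\bX-\bY^{-1}).
\end{equation}
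With \eqref{rec}, this gives $\nu(\bX_k)\ge\nu(\bY_k)\ge\nu(\bX_{k+1})$. After
discarding finitely many iterates, all these integers are equal. Then
\eqref{inertia} for the pairs $(\bX_k,\bY_k)$, $(\bX_{k+1},\bY_k)$ and
$(\bX_{k+1},\bS)$ yields, respectively,
\begin{equation}\label{order}
\bX_k\succ\bY_k^{-1},\qquad\bY_k\succ\bX_{k+1}^{-1},\qquad
\bS\succ\bX_{k+1}^{-1}.
\end{equation}

\noindent\textbf{Compactness.}
Let $k\ge1$. By \eqref{recY} and \eqref{order},
$\bZ_k-\bZ_k^{-1}=\bX_k^{-1}-\bD\prec\bS-\bD$. Hence
$\zero\prec\bZ_k\prec c\bI$ with $c:=1+\|\bS-\bD\|$. Now \eqref{recY} gives
$\lambda_i(\bY_k)>\lambda_i(\bX_k^{-1})+1/c$, and these two eigenvalues have the
same sign since $\nu(\bY_k)=\nu(\bX_k)$. So the positive eigenvalues of $\bY_k$
exceed $1/c$, and the negative ones of $\bX_k^{-1}$ are below $-1/c$. That is,
$\bY_k^{-1}\prec c\bI$ and $\bX_k\succ-c\bI$, whence
\[
-c\bI-\bS^{-1}\prec\bX_{k+1}-\bS^{-1}=\bY_k^{-1}\prec c\bI.
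\]
Both $\bY_k$ and $\bY_k^{-1}$ are bounded, so the $\bY_k$ stay in a compact set of
invertible matrices.

\noindent\textbf{Descent.}
On the convex set $\{\bY\succ\bX_{k+1}^{-1}\}$, the function $L(\bX_{k+1},\bY)$
equals $\frac12\|\bY-\bD\|^2-\log\det(\bY-\bX_{k+1}^{-1})$ plus a constant. It is
$1$-strongly convex, and stationary at $\bY_{k+1}$ by \eqref{recY}. Likewise, on
$\{\bX\succ\bY_{k+1}^{-1}\}$, the function $L(\bX,\bY_{k+1})$ equals
$\langle\bS,\bX\rangle-\log\det(\bX-\bY_{k+1}^{-1})$ plus a constant. It is
convex, and stationary at $\bX_{k+2}$ by \eqref{recX}. By \eqref{order}, these
two sets contain $\bY_k$ and $\bX_{k+1}$, respectively. Therefore
\begin{align*}
L(\bX_{k+2},\bY_{k+1})&\le L(\bX_{k+1},\bY_{k+1})\\
&\le L(\bX_{k+1},\bY_k)-\tfrac12\|\Del_k\|^2.
\end{align*}
Up to a constant, $L(\bS^{-1}+\bY^{-1},\bY)$ equals
\[
J(\bY):=\langle\bS,\bY^{-1}\rangle+\tfrac12\|\bY-\bD\|^2-\log|\det\bY|,
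\]
whose gradient is $\bY-\bD-\Gam(\bY)$. By \eqref{recY} and \eqref{Gamma},
$\Del_k=\bZ_{k+1}^{-1}-\Gam(\bY_k)^{-1}$, so
\begin{equation}\label{grad}
\nabla J(\bY_k)=-\Del_k-\bZ_{k+1}\Del_k\Gam(\bY_k).
\end{equation}
By compactness, there is thus a constant $b>1$ with
\begin{equation}\label{descent}
\begin{aligned}
J(\bY_k)-J(\bY_{k+1})&\ge\tfrac12\|\Del_k\|^2,\\
\|\nabla J(\bY_k)\|&\le b\|\Del_k\|.
\end{aligned}
\end{equation}
As $J(\bY_k)$ is bounded, $\Del_k\to\zero$, and every cluster point of $(\bY_k)$
is a critical point of $J$.

\noindent\textbf{Part (i).}
The condition $\bP_0\prec\bU+\Sig_0^{-1}$ says $\bX_0\succ\zero$. By \eqref{rec},
all $\bX_k,\bY_k$ are then positive definite, so the orbit is well-defined and
admissible after one step. The cluster points of $(\bY_k)$ are invertible, hence
positive definite. On the positive definite cone $J$ is $1$-strongly convex,
since $\langle\bS,\bY^{-1}\rangle$ and $-\log\det\bY$ are convex. So $J$ has
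exactly one critical point $\bY^\star\succ\zero$, and $\bY_k\to\bY^\star$. As
$\Gam(\bY^\star)\succ\zero$, Proposition~\ref{prop:reduced} gives (i) with
$\bP^\star=\bU-\bC(\bY^\star)^{-1}\bC^{\top}$.

\noindent\textbf{Part (ii).}
Whenever $\bX_0$ is invertible, $\bY_0\succ\bD\succeq\zero$. The next iterate is
then admissible, and the orbit tends to $\bP^\star$ by (i). This covers almost
every initial guess and every fixed point.

\noindent\textbf{Part (iii).}
Each half-step is undefined only on the null set of singular matrices. Each has
a rational left inverse, namely $\bY\mapsto(\bY-(\bY-\bD)^{-1})^{-1}$ and
$\bX\mapsto(\bX-\bS^{-1})^{-1}$. Smooth maps from open subsets of $\Sn$ to $\Sn$
send null sets to null sets, so preimages of null sets under the half-steps are
null. Taking a countable union, almost every orbit is well-defined.

For such an orbit, \eqref{descent} and Lemma~\ref{lem:Loj} give
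$\bY_k\to\bar{\bY}$ with $\bar{\bY}$ invertible, so $\bP_0^{(k)}$ converges.
Moreover $\Gam(\bar{\bY})=\bar{\bY}-\bD\succeq\zero$. If $\bar{\bY}+\bS$ is
invertible, then \eqref{fixed} holds and the limit is a fixed point. Otherwise
$\lim\bX_k=\bS^{-1}+\bar{\bY}^{-1}$ is singular, so $\bF$ is undefined at the
limit. In that case $\Sig_d$ lies in the image of the null set
$\{\bY:\det(\bY+\bS)=0\neq\det\bY\}$ under $\bY\mapsto\bV-\bY+\Gam(\bY)$. This
image is null and does not depend on $\Sig_d$.
\end{proof}

\begin{remark}
The convergence in (i) and (ii) is geometric. With $e_k:=J(\bY_k)-J(\bY^\star)$,
strong convexity and \eqref{descent} give
\[
\tfrac12\|\bY_k-\bY^\star\|^2\le e_k\le\tfrac12\|\nabla J(\bY_k)\|^2
\le b^2(e_k-e_{k+1}),
\]
so that $e_{k+1}\le(1-b^{-2})e_k$.
\end{remark}

\subsection{Overall algorithm}
In practice, it suffices to replace the random initial guess in \cite{SH} by
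$\bP_0=\zero$. If arbitrary guesses are wanted, one reflection restores
\textbf{C1}-\textbf{C2} for all data. Write $|\bm{M}|:=(\bm{M}^2)^{1/2}$.

\begin{theorem}\label{thm:repair}
Under \textbf{A1}-\textbf{A3}, the map
$\tilde{\bF}(\bP_0):=\bF(\bU-|\bU-\bP_0|)$ is defined on all of $\Sn$ and agrees
with $\bF$ on admissible matrices. Its only fixed point is $\bP^\star$, and its
iterates converge to $\bP^\star$ from every $\bP_0\in\Sn$.
\end{theorem}
\begin{proof}
The matrix $\bU-|\bU-\bP_0|$ is $\preceq\bU$, and equals $\bP_0$ if $\bP_0$ is
admissible. By Theorem~\ref{thm:main}(i), its orbit under $\bF$ is admissible
after one step and tends to $\bP^\star$. From that step on, it is the orbit of
$\bP_0$ under $\tilde{\bF}$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Sharpness of the condition in part (ii)}
Take any $(\bA_t,\bB_t,\bQ_t)$ and any $\Sig_d\not\preceq\bV$. Then some
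eigenvalue $d_i$ of $\bD$ is negative. In an orthonormal eigenbasis of $\bD$, let
$\bY$ be diagonal, with entry $d_i/2$ if $d_i<0$ and $d_i+2$ otherwise. Both
$\bY-\bD$ and $\bY-\bD-\bY^{-1}$ are positive definite. Choose
$\Sig_0\succ\zero$ by
\[
\bC^{\top}\Sig_0\bC=\bY(\bY-\bD-\bY^{-1})\bY.
\]
Then \eqref{fixed} holds with $\bY\not\succ\zero$, so $\bF$ has a fixed point
other than $\bP^\star$. Consequently, \textbf{C1}-\textbf{C2} hold for all
$\Sig_0\succ\zero$ \emph{if and only if} $\Sig_d\preceq\bV$.

\subsection{Convergence to a pole}
The exception in part (iii) does occur. Take the system of
Proposition~\ref{prop:counter} with $\Sigma_0=2$ and $\Sigma_d=3$, so that
$C=U=V=1$, $S=2$, $D=-2$. Both $\Gamma(y)=(y+2)/y^2$ and
$J'(y)=(y+2)(1-y^{-2})$ are positive on $(-2,-1)$. If $Y_k$ lies in this
interval, then $X_{k+1}\ne0$, and \eqref{recY} and \eqref{grad} give
$-2<Y_{k+1}<Y_k$. So $Y_k$ decreases to a critical point, which must be $-2$.
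Hence the orbit of every $P_0\in(3/2,2)$ tends to $3/2$, and $F_1(3/2)=-1$ is the
pole of $F_2$.

\section{Concluding Remarks}\label{sec:conclusion}
The recursion of \cite{SH} is eventually an alternating descent on a single
log-determinant function. This gives existence, uniqueness among admissible
matrices, and convergence from one estimate. The unrestricted claims
\textbf{C1}-\textbf{C2} are false, but the algorithm is correct for all data
once it is started at zero. We have not determined whether \textbf{C1} implies
\textbf{C2} for the null set of $\Sig_d$ excluded in
Theorem~\ref{thm:main}(iii).

\appendix[Auxiliary Lemmas]
The first lemma is used only in Theorem~\ref{thm:main}(iii), and its proof
follows \cite{AMA}. It rests on the \L{}ojasiewicz inequality \cite{Loj,AMA}: if
$J$ is real analytic near a critical point $\bar{\bY}$, then there are
$a,\rho>0$ and $\theta\in(0,1)$ with
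$|J(\bY)-J(\bar{\bY})|^{1-\theta}\le a\|\nabla J(\bY)\|$ whenever
$\|\bY-\bar{\bY}\|<\rho$.

\begin{lemma}[Single limit]\label{lem:Loj}
Let $J$ be real analytic on an open set, and let $(\bY_k)$ lie in a compact
subset and satisfy \eqref{descent}. Then $(\bY_k)$ converges.
\end{lemma}
\begin{proof}
Let $\bar{\bY}$ be a cluster point. It is critical, and
$e_k:=J(\bY_k)-J(\bar{\bY})$ decreases to zero. If some $e_k=0$, the sequence is
eventually constant. Otherwise, whenever $\|\bY_k-\bar{\bY}\|<\rho$, we have
$0<e_k^{1-\theta}\le ab\|\Del_k\|$, and concavity of $s\mapsto s^\theta$ gives
\[
e_k^\theta-e_{k+1}^\theta\ge\theta\,\frac{e_k-e_{k+1}}{e_k^{1-\theta}}
\ge\frac{\theta}{2ab}\|\Del_k\|.
\]
Pick $m$ with $\|\bY_m-\bar{\bY}\|+2ab\,e_m^\theta/\theta<\rho$. Summing the last
display, induction shows that all later iterates stay within $\rho$ of
$\bar{\bY}$, and that $\sum_{k\ge m}\|\Del_k\|<\infty$.
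\end{proof}

The second lemma shows that $\bP^\star$ is the fixed point that the control
problem calls for.

\begin{lemma}[Meaning of admissibility]\label{lem:escape}
The solution of \eqref{Ric} from $\bP_0\in\Sn$ exists on $[t_0,t_1]$ if and only
if $\bP_0\prec\bU$. It yields a solution of \eqref{BVP} if and only if
$\bP_0=\bP^\star$.
\end{lemma}
\begin{proof}
\textbf{Sufficiency.} Let $\bP_0\prec\bU$. Write the solutions $\bz$ of
\eqref{Ham} with $\bp_0=\bP_0\bx_0$ as $(\bN_t\bx_0,\bm{R}_t\bx_0)$. Suppose
$\bN_\tau\bx_0=\zero$, and let $\tilde{\bz}$ have $\tilde{\bx}_0=\bx_0$,
$\tilde{\bx}_1=\zero$. By \eqref{energy} and \eqref{endpoints},
$E_\tau(\bz,\bz)=\bx_0^{\top}\bP_0\bx_0$ and
\[
E_\tau(\tilde{\bz},\tilde{\bz})\le E_{t_1}(\tilde{\bz},\tilde{\bz})
=\bx_0^{\top}\bU\bx_0=E_\tau(\bz,\tilde{\bz}).
\]
Hence $0\le E_\tau(\bz-\tilde{\bz},\bz-\tilde{\bz})
\le\bx_0^{\top}(\bP_0-\bU)\bx_0$, so $\bx_0=\zero$. Thus every $\bN_t$ is
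invertible, and differentiation shows that $\bP_t=\bm{R}_t\bN_t^{-1}$ solves
\eqref{Ric}.

\noindent\textbf{Necessity.} If $\bP_t$ exists on $[t_0,t_1]$, the substitution
$\bq_t:=\bp_t-\bP_t\bx_t$ turns \eqref{Ham} into
\begin{equation}\label{closed}
\dot{\bx}_t=\hat{\bA}_t\bx_t-\bB_t\bB_t^{\top}\bq_t,\qquad
\dot{\bq}_t=-\hat{\bA}_t^{\top}\bq_t.
\end{equation}
For any $\bx_0$, take the solution with $\bx_1=\zero$. Differentiating
$\bx_t^{\top}\bq_t$ gives
$\bx_0^{\top}(\bU-\bP_0)\bx_0=\int_{t_0}^{t_1}\|\bB_t^{\top}\bq_t\|^2\dd t$. If
this vanishes, then $\dot{\bx}_t=\hat{\bA}_t\bx_t$, so $\bx_0=\zero$. Hence
$\bP_0\prec\bU$.

\noindent\textbf{Terminal condition.} Write an admissible $\bP_0$ as
$\bU-\bC\bY^{-1}\bC^{\top}$ with $\bY\succ\zero$. By \eqref{endpoints}, the
closed-loop transition matrix is $\bN_1=\bY^{-1}\bC^{\top}$, and
$\bP_1=\bY-\bV$. Let $\bm{G}$ be the reachability Gramian of
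$(\hat{\bA}_t,\bB_t)$ on $[t_0,t_1]$. For solutions with $\bx_0=\zero$,
\eqref{closed} gives $\bx_1=-\bm{G}\bq_1$, while \eqref{endpoints} gives
$\bq_1=-\bY\bx_1$. So $\bm{G}=\bY^{-1}$, and by \eqref{Lyap},
$\Sig_1=\bN_1\Sig_0\bN_1^{\top}+\bm{G}=\Gam(\bY)$. Thus \eqref{trans} is
equivalent to \eqref{fixed}.
\end{proof}

\end{document}
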